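# CERTIFYING A NORMAL APPROXIMATION FROM A SINGLE SAMPLE

Claude

*Autonomous unpublished manuscript*

A normal approximation is usually justified by assumptions that the data cannot confirm. We show that one sample suffices to check it. An arbitrary real statistic is computed from $n$ out of $\lceil cn\rceil$ i.i.d. observations, where $c>1$ is fixed. The sample passes if its jackknife histograms are on average close to normal laws. Without conditions on the statistic or the distribution, the samples that pass lie in an event on which the statistic is approximately normal, with a nonrandom center and an estimable variance. The error tends to zero uniformly as $n$ grows and the threshold shrinks; no rate is obtained. In the same limit, a statistic at Kolmogorov distance $\delta$ from the normal laws passes with probability at most $(1-\delta)^c$. For $\delta\le 1/3$ this bound is optimal among checks that accept the mean of standard normal data.

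*AMS subject classifications.* Primary 62G09; secondary 62G20, 60F05.

*Key words and phrases.* Jackknife histogram, bootstrap diagnostic, central limit theorem, Hoeffding decomposition, goodness-of-fit statistic.

## 1. Motivation

Härdle and Mammen (1993) compare a parametric and a nonparametric regression fit by their integrated squared difference. Their analysis contains two warnings. The statistic is asymptotically normal, and yet resampling the observations triples its variance. Moreover, the normal approximation itself is poor in their simulations.

The first defect was found by a calculation tailored to the statistic, and the second by drawing many samples from a known distribution. Neither method helps a data analyst who has one sample and has changed the statistic, say by cross-validating the bandwidth or by using a distance that responds to shape. Both changes are raised in that paper and left open.

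We ask whether the sample itself can tell if a normal approximation holds, and with which standard error. With data for many independent evaluations of the statistic this would be easy. We allow only a fixed surplus, for example one percent. Any two evaluations then share almost all their observations, and the variation between independent samples is never seen.

The answer is nevertheless positive, for every statistic and every distribution. If the histograms of the statistic over subsamples look normal, with whatever means and variances, then the sample belongs to an event on which the statistic itself is nearly normal (Theorem 1). The probability of passing need not be close to one. The check has the smallest possible worst-case probability of passing a moderately nonnormal statistic (Theorem 2). It is passed with probability tending to one exactly when the statistic is jointly asymptotically normal on overlapping subsamples (Theorem 3).

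There are two limitations. The proof uses compactness and gives no numerical threshold. Also, the center of the normal law need not be a parameter of interest, so nothing is said about bias.

Jackknife histograms and subsampling were studied by Shao and Wu (1989), Wu (1990) and Politis and Romano (1994), who assume approximate linearity or a limit law. Converse theorems for linear statistics are due to Giné and Zinn (1989) and Mammen (1992). Austern and Syrgkanis (2020) treat the bootstrap for general statistics under smoothness conditions. Bootstrap diagnostics were proposed by Beran (1997), Canty, Davison, Hinkley and Ventura (2006) and Kleiner, Talwalkar, Agarwal, Stoica and Jordan (2013). Closest in purpose are Cavaliere, Fanelli and Georgiev (2025), who test the normality of a bootstrap distribution to detect failures of Gaussian asymptotics. To our knowledge, none of these diagnostics has a guarantee that is uniform over all statistics and distributions.

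Our standard error rests on the relation between jackknife variances and the Hoeffding decomposition; see Efron and Stein (1981), Houdré (1997) and Xu, Zhu and Shao (2022). Extrapolation of resampling estimates appears in Bickel and Yahav (1988).

Section 2 defines the check and Section 3 fixes the setting. Sections 4 and 5 contain the theorems. Section 6 returns to regression. All proofs are in Section 7.

## 2. How far are the histograms from a normal law?

We observe i.i.d. variables $Z_1,\dots,Z_N$ with law $P$, and we consider a statistic $T=T(Z_1,\dots,Z_n)$ with $n<N$. For a set $A$ of at least $n$ indices, draw an ordered sample of $n$ indices from $A$ without replacement and evaluate the statistic on it. The conditional law of the result, given the data, is the *jackknife histogram* $\mu_A$.

Write $\|\cdot\|$ for the Kolmogorov norm, and put
$$\rho(\mu)=\inf_{a\in\mathbb R,\ \sigma>0}\|\mu-N(a,\sigma^2)\|.$$
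Let $\rho_m(A)$ be the average of $\rho(\mu_B)$ over the subsets $B\subset A$ of size $m$, and define
$$D(A)=\frac1{|A|-n}\sum_{m=n+1}^{|A|}\rho_m(A),\qquad D=D(\{1,\dots,N\}).$$
The sample *passes* at threshold $\eta$ if $D\le\eta$. Each histogram is compared with its own closest normal law, so no relation between their means or variances is required.

The quantity $D$ can be simulated. With $K$ random sets $B$ and $K$ evaluations of $T$ in each, the mean absolute error is $O(K^{-1/2})$, uniformly in $n$, $P$ and $T$. This holds because $\rho$ is Lipschitz in the Kolmogorov norm.

For the standard error, let $v(\mu)$ be the variance of the normal law with the same interquartile range as $\mu$. Choose $\hat b_1,\dots,\hat b_n\ge0$, measurably, to minimize
$$\sum_{m=n+1}^N\Big|v(\mu_{\{1,\dots,m\}})-\sum_{k=1}^n b_k\big(1-(n/m)^k\big)\Big|,$$
and put
$$\hat\sigma^2=\sum_{k=1}^n\hat b_k .$$
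This linear program extrapolates the histogram variance to sampling fraction zero. One may think of $b_k$ as the variance of the $k$th Hoeffding component, although no moments are assumed.

## 3. Assumptions

The following is assumed throughout.

**(A1)** $N=\lceil cn\rceil$ for a fixed $c>1$.

**(A2)** The observations are i.i.d. on an arbitrary measurable space, and $T$ is real valued and measurable.

The space, the law $P$ and the statistic may change with $n$. The statistic may depend on the order of its arguments. It may also use a random seed, which is then drawn afresh at each evaluation. Hence all tuning steps can be included in $T$.

The next condition is not used in Theorems 1 and 2. It serves to describe when the check is passed.

**(N)** There are constants $a_n$ and $\sigma_n>0$ such that $(T-a_n)/\sigma_n\Rightarrow N(0,1)$ and the following holds. Let $r$ be fixed and $n/m\to t\in(1/c,1)$. Let $I_1,\dots,I_r$ be independent ordered samples of size $n$ from $\{1,\dots,m\}$, each drawn without replacement. Then every weak limit point of $\big((T(I_l)-a_n)/\sigma_n\big)_{l\le r}$ is multivariate normal.

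## 4. The behavior of $T$ on samples that pass

**THEOREM 1.** *Assume (A1) and (A2), and let $\varepsilon>0$. There are $\eta\in(0,\varepsilon]$ and $n_0$, depending only on $c$ and $\varepsilon$, with the following property. For every $n\ge n_0$, every $P$ and every $T$ there are constants $a$, $\sigma>0$ and $\eta'\in[\eta,\varepsilon]$ such that the event $G=\{D\le\eta'\}$ satisfies*
$$\sup_x\big|\Pr(G,\ T\le a+\sigma x)-\Pr(G)\,\Phi(x)\big|\le\varepsilon, \tag{4.1}$$
$$\Pr\big(G,\ |\hat\sigma/\sigma-1|>\varepsilon\big)\le\varepsilon. \tag{4.2}$$

The event $G$ contains all samples that pass at threshold $\eta$. The enlargement allows for the possibility that $D$ is concentrated near $\eta$. If $\Pr(\eta<D\le\varepsilon)$ is small, the two events nearly coincide. In any case, $\eta'$ is not needed for inference.

**COROLLARY 1.** *Assume (A1) and (A2). Let $\alpha\in(0,1)$, $z=\Phi^{-1}(1-\alpha/2)$ and $\varepsilon>0$. There are $\eta>0$ and $n_0$ such that, for all $n\ge n_0$, $P$ and $T$, some constant $a$ satisfies*
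$$\Pr\big(D\le\eta,\ |T-a|>z\hat\sigma\big)\le\alpha+\varepsilon .$$
*If primes refer to a second, independent sample, then also*
$$\Pr\Big(D\le\eta,\ D'\le\eta,\ |T-T'|>z\sqrt{\hat\sigma^2+\hat\sigma'^2}\Big)\le\alpha+\varepsilon .$$

The second inequality involves only observable quantities. Whatever the statistic and the distribution, it is rare that two studies both pass and yet disagree by more than their standard errors allow.

It would not be enough to inspect the one histogram $\mu_{\{1,\dots,N\}}$. To see this, let $Z_i\in\{0,1\}$ with $\Pr(Z_i=1)=1/n$, and put $s=n/N$. Draw $T$ from a law $F_k$ if there are $k$ ones among its arguments. Take $F_0=N(0,1)$, take a point mass for $k\ge2$, and define the probability law $F_1$ by
$$(1-s)F_0+sF_1=N\big(0,(1-s)^{-2}\big).$$
The histogram of the whole sample is normal exactly when the sample contains at most one 1. On that event, $T$ is a proper scale mixture of normal laws.

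## 5. How often does a sample pass?

Theorem 1 describes $T$ on an event. Some such restriction is necessary, because a sample may miss rare observations that affect $\mathscr L(T)$. This is the obstacle noted by Bahadur and Savage (1956). The next theorem shows that, in the worst case, it is the only one.

**THEOREM 2.** *Assume (A1) and (A2).*

(i) *For every $\varepsilon>0$ there are $\eta>0$ and $n_0$ such that, for all $n\ge n_0$, $P$ and $T$,*
$$\Pr(D\le\eta)\le\big(1-\rho(\mathscr L(T))\big)^c+\varepsilon .$$

(ii) *Let $T$ be the sample mean. Consider any sequence of possibly randomized checks based on $Z_1,\dots,Z_N$ that pass with probability tending to one under $P=N(0,1)$. For each $\delta\in(0,1/3]$ there are laws $P_n$ under which $\rho(\mathscr L(T))\to\delta$ and the probability of passing is at least $(1-\delta)^c-o(1)$.*

We also need to know that samples do pass in regular cases.

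**THEOREM 3.** *Assume (A1) and (A2). Then $D\to_p0$ if and only if (N) holds. In that case $\hat\sigma/\sigma_n\to_p1$.*

No check satisfying Theorem 2(i) can pass every asymptotically normal statistic with probability tending to one. For standard bivariate normal data with coordinate means $\bar Z^{(1)}$ and $\bar Z^{(2)}$, the statistic $\sqrt n\,\bar Z^{(1)}\operatorname{sign}\bar Z^{(2)}$ is exactly normal. Under a contiguous shift of the first coordinate its law is $\frac12N(b,1)+\frac12N(-b,1)$. A check that passes with probability tending to one in the first case does so in the second.

## 6. Applications

Let $Z_i=(X_i,Y_i)$, and let $T$ be any measurable distance between a parametric and a nonparametric regression fit. Theorems 1 and 2 hold for any bandwidth rule, design, dimension and error law. Whether such a statistic passes is left to the data. In the following two cases the usual resampling methods fail, and passing can be proved.

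**PROPOSITION 1.** *Let $T$ be the statistic $T_n$ of Härdle and Mammen (1993), with one covariate and weight function $1$. Under the assumptions of their Proposition 1, which include local alternatives, (N) holds.*

Here the histogram variance at sampling fraction $t$ is asymptotically $(1-t^2)\sigma_n^2$. The usual delete-$d$ jackknife divides this by $1-t$ and is too large by the factor $1+t$. The excess comes from the quadratic Hoeffding component, as does the factor three of the naive bootstrap. The estimator $\hat\sigma$ is consistent without being told that this component dominates.

**PROPOSITION 2.** *Let $Y=\beta X+\gamma^TW+e$, where $X$, $e$ and $W$ are independent, $X$ and $e$ are standard normal, and $W\in\mathbb R^p$ has an arbitrary law. If $\limsup p/n<1$, then (N) holds for the least squares estimator of $\beta$.*

For the failure of the pairs bootstrap and the jackknife when $p$ is proportional to $n$, see El Karoui and Purdom (2018).

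## 7. Proofs

We first work in a fixed finite population $\Omega$. A probability law is attached to each subset of size $n$, and $\mu_A$ is the average of these laws over the $n$-subsets of $A$. Thus $E\mu_B=\mu_A$ if $B$ is a uniform subset of $A$ of any size at least $n$. Let $\varphi_A$ be the characteristic function of $\mu_A$.

All objects depend on $n$. A sequence of sets $A$ is *admissible* if $|A|/n$ stays in a compact subset of $(1,\infty)$. It is *good* if in addition $D(A)\to0$. Constants $C$ do not depend on $n$ or $\delta$.

The argument has three steps. In a good set, no single element affects the histogram (Lemma 3). If almost all samples are good, the statistic is normal (Lemma 4). In general, whether a sample is good is decided by a few elements of the population, and deleting them leads back to the second step (Lemma 5).

**LEMMA 1.** *Let $|A|=m$, and let $f$ be a complex function on the $q$-subsets of $A$. Let $B\subset A$ be uniform of size $m-r\ge q$, and let $\bar f(B)$ be the average of $f$ over the $q$-subsets of $B$. There is an orthogonal decomposition $f=\sum_kf_k$, not depending on $r$, such that $f_0=Ef$, the $\bar f_k$ are orthogonal, and*
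$$E|\bar f_k|^2=\lambda_kE|f_k|^2,\qquad \lambda_k=\frac{\binom qk\binom rk}{\binom{m-r}k\binom{m-q}k}\le\lambda_1^k. \tag{7.1}$$
*Moreover, $\bar f_1$ is the projection of $\bar f-Ef$ onto the linear functions of the indicators $1\{i\in B\}$.*

PROOF. We use the Hoeffding decomposition for sampling without replacement [Bloznelis and Götze (2001)]. It has the form $f_k(I)=\sum_{K\subset I,\,|K|=k}g_k(K)$ with degenerate kernels $g_k$, and
$$E|f_k|^2=\binom qk\binom{m-q}k\binom{m-k}k^{-1}E|g_k|^2 .$$
Now $\bar f_k(B)=\binom qk\binom{m-r}k^{-1}\sum_{K\subset B}g_k(K)$. These are the components of $\bar f$, and the same formula with $m-r$ in place of $q$ gives (7.1). □

If $|B|=q+1$, then $\lambda_1\le q/(q+1)$. This yields the Efron–Stein inequality: for any function $H$,
$$\operatorname{var}f\le E\sum_{i\in B}|f(B\setminus i)-H(B)|^2. \tag{7.2}$$

**LEMMA 2.** *Let $A$ be admissible, and let $B\subset A$ be uniform of a given size larger than $n$.*

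(a) $ED(B)\le D(A)(|A|-n)/(|B|-n)$.

(b) *If $|B|\ge(1-\delta)|A|$, then*
$$E\|\mu_B-\mu_A\|+E|D(B)-D(A)|\le\omega(\delta)+o(1),$$
*where $\omega(\delta)\to0$ as $\delta\to0$. The right side depends only on the bounds for $|A|/n$.*

(c) *If $A$ is good, then $\rho_q(A)\to0$ whenever $q\le|A|$ and $\liminf q/n>1$. Also, $A\setminus R$ is good whenever $|R|$ is bounded.*

PROOF. Part (a) follows from $E\rho_q(B)=\rho_q(A)$.

For (b), apply (7.1) to the masses of the open and closed half-lines ending at the quantiles of $\mu_A$ of orders $1/K,\dots,(K-1)/K$. This gives $E\|\mu_B-\mu_A\|\le1/K+CK\sqrt\delta$ for every $K$. Next apply (7.1) to $f(I)=\rho(\mu_I)$ on $q$-subsets. For $q\le(1-\sqrt\delta)|A|$ we have $\lambda_1\le\sqrt\delta$, and hence $E|\rho_q(B)-\rho_q(A)|\le\delta^{1/4}$. The other values of $q$ and the change of normalization contribute $O(\sqrt\delta)+o(1)$.

For (c), part (b) applied to $q$-subsets gives $|\rho_q(A)-\rho_{q'}(A)|\le\omega(\delta)+o(1)$ for $(1-\delta)q\le q'\le q$. Averaging over $q'$ yields
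$$\rho_q(A)\le\omega(\delta)+CD(A)/\delta+o(1),$$
which proves the first claim. For $q\le(1-\delta)|A|$ and large $n$, a uniform $q$-subset avoids $R$ with probability at least $(\delta/2)^{|R|}$. Hence $\rho_q(A\setminus R)\le(2/\delta)^{|R|}\rho_q(A)$. The remaining $q$ contribute $O(\delta)+o(1)$ to $D(A\setminus R)$. □

**LEMMA 3.** *If $A$ is good and the laws $\mu_A$ are tight, then for every real $u$*
$$\max_{i\in A}|\varphi_{A\setminus i}(u)-\varphi_A(u)|\to0,\qquad \sum_{i\in A}\big(|\varphi_{A\setminus i}(u)|^2-|\varphi_A(u)|^2\big)^2\to0. \tag{7.3}$$
*If $A$ is any good sequence and $|R|$ is bounded, then $\|\mu_{A\setminus R}-\mu_A\|\to0$.*

PROOF. Put $m=|A|$, $\varphi=\varphi_A(u)$ and $d_i=\varphi_{A\setminus i}(u)-\varphi$. Then $\sum d_i=0$, and (7.1) with $r=1$ gives $\sum|d_i|^2\le C$. Let $B$ arise from $A$ by deleting $r=\lfloor\delta m\rfloor$ elements at random.

We first show that, for $F:\mathbb C\to\mathbb C$ with bounded real derivatives up to order three,
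$$\limsup_n\Big|\delta^{-1}E[F(\varphi_B(u))-F(\varphi)]-\sum_i[F(\varphi+d_i)-F(\varphi)]\Big|\le C\sqrt\delta. \tag{7.4}$$

*Proof of (7.4).* Since $E[\varphi_B(u)-\varphi\mid i\notin B]=d_i$, the linear component of $\varphi_B(u)$ is $\frac{m-1}{m-r}\sum_{i\notin B}d_i$. By (7.1), the higher components have total second moment at most $C\delta^2$.

Take independent Bernoulli($\delta$) variables $\xi_i$, coupled so that one of the sets $A\setminus B$ and $\{i:\xi_i=1\}$ contains the other. Their difference is a uniform set of expected size $O(\sqrt m)$. Therefore $\zeta_i=(\xi_i-\delta)d_i$ and $\zeta=\sum\zeta_i$ satisfy
$$E|\varphi_B(u)-\varphi-\zeta|^2\le C\delta^2+o(1),\qquad E|\zeta|^2\le C\delta .$$

Put $\tilde F(x)=F(\varphi+x)-F(\varphi)-F'(\varphi)x$, where $F'$ is the real differential. Since $|\tilde F(x)-\tilde F(y)|\le C|x-y|(|x|+|y|)$,
$$E[F(\varphi_B(u))-F(\varphi)]=E\tilde F(\zeta)+O(\delta^{3/2})+o(1).$$
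Add the independent centered variables $\zeta_i$ one at a time, using
$$|\tilde F(x+y)-\tilde F(x)-\tilde F'(x)y-\tilde F(y)|\le C|x||y|^2 .$$
This gives $E\tilde F(\zeta)=\sum E\tilde F(\zeta_i)+O(\delta^{3/2})$. Finally, $E\tilde F(\zeta_i)=\delta\tilde F(d_i)+O(\delta^2|d_i|^2)$. Together with $\sum d_i=0$, this proves (7.4).

*Proof of (7.3).* For integers $j\ge1$, define the monomial
$$P_j(w)=w^{(j^2+j)/2}\,\bar w^{(j^2-j)/2}.$$
It has modulus $|w|^{j^2}$ and argument $j\arg w$. The characteristic function $\psi$ of any normal law, degenerate or not, satisfies $\psi(ju)=P_j(\psi(u))$.

The laws $\mu_B$ are tight in probability, because $E\mu_B=\mu_A$. By Lemma 2(c), $\rho(\mu_A)\to0$ and $\rho(\mu_B)\to_p0$. Consequently $|\varphi|$ is bounded away from zero, and
$$EP_j(\varphi_B(u))=E\varphi_B(ju)+o(1)=\varphi_A(ju)+o(1)=P_j(\varphi)+o(1).$$
Apply (7.4) with $F=P_j$ on the unit disc, let $\delta\to0$, and divide by $P_j(\varphi)$. With $w_i=1+d_i/\varphi$, we obtain $\sum_i[P_j(w_i)-1]\to0$. Since $\sum(w_i-1)=0$, this gives
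$$\sum_iQ_j(w_i)\to0,\qquad Q_j(w)=\operatorname{Re}P_j(w)-1+j^2(1-\operatorname{Re}w).$$
Taylor expansion at $w=1$ shows that, for fixed $j$,
$$Q_j(w)=\tfrac12(j^4-j^2)(\operatorname{Re}w-1)^2+O(|w-1|^3).$$

Order the $w_i$ by decreasing $|w_i-1|$, so that $|w_i-1|\le C/\sqrt i$. Any subsequence has a further subsequence along which $w_i\to w_i^*$ for every $i$ and
$$\sum_i(\operatorname{Re}w_i-1)^2\to\sum_i(\operatorname{Re}w_i^*-1)^2+\beta$$
for some $\beta\ge0$. The cubic remainders are uniformly summable. Therefore
$$\sum_iQ_j(w_i^*)+\tfrac12(j^4-j^2)\beta=0\qquad\text{for all }j. \tag{7.5}$$

Suppose that $r_0=\sup|w_i^*|>1$. This value is attained by finitely many $w_i^*$, and the others have modulus at most some $r_1\in[1,r_0)$. On the disc of radius $r_1$ we have $|Q_j(w)|\le j^4r_1^{j^2}|w-1|^2$. By Dirichlet's approximation theorem, there are arbitrarily large $j$ such that $\cos(j\arg w_i^*)\ge1/2$ whenever $|w_i^*|=r_0$. For these $j$, the left side of (7.5) is at least $\frac12r_0^{j^2}-Cj^4r_1^{j^2}$, with $C$ independent of $j$. This is eventually positive, a contradiction. Hence all $|w_i^*|\le1$.

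If $0<|w|\le1$, then $w$ and $P_j(w)$ are the values at $1$ and $j$ of a normal characteristic function. The inequality $1-\cos jx\le j^2(1-\cos x)$ then gives $Q_j(w)\ge0$, and this extends to $w=0$. Moreover, $Q_j(w)\ge j^2(1-\operatorname{Re}w)-2$, which is positive for large $j$ unless $w=1$. So (7.5) forces $w_i^*=1$ for all $i$, and $\beta=0$.

We have shown that $\max|w_i-1|\to0$ and $\sum(\operatorname{Re}w_i-1)^2\to0$. Since $|w|^2-1=2(\operatorname{Re}w-1)+|w-1|^2$, (7.3) follows.

For the last assertion, standardize so that $\mu_A\Rightarrow N(0,1)$. By (7.3), $\mu_{A\setminus i}\Rightarrow N(0,1)$ for every sequence $i=i_n$, and this convergence holds in Kolmogorov norm. By Lemma 2(c), the argument can be repeated $|R|$ times. □

Let $\mathscr C$ be the class of functions on $[0,1)$ of the form
$$V(\theta)=b_\infty+\sum_{k\ge1}b_k(1-\theta^k)$$
with nonnegative summable coefficients. These functions are analytic in the unit disc and satisfy $(1-\theta)V(0)\le V(\theta)\le V(0)$. A sequence in $\mathscr C$ with bounded $V(0)$ has a subsequence that converges locally uniformly to a member of $\mathscr C$.

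**LEMMA 4.** *Let $n/|\Omega|\to s\in(0,1/c)$, and put $\theta(t)=(t-s)/(1-s)$. Suppose that $D(S)\to_p0$ for a uniform set $S\subset\Omega$ of nonrandom size $cn+o(n)$. Then there are constants $a=a_n$ and $\sigma=\sigma_n>0$ with*
$$\|\mu_\Omega-N(a,\sigma^2)\|\to0 .$$
*Every subsequence has a further subsequence along which, for some $V\in\mathscr C$ with $V(0)=1$,*
$$\rho(\mu_B)\to_p0,\qquad v(\mu_B)/\sigma^2\to_pV(\theta(t)) \tag{7.6}$$
*whenever $B\subset\Omega$ is uniform with $n/|B|\to t\in(1/c,1)$.*

PROOF. By Lemma 2, $D(B)\to_p0$ and $\rho(\mu_B)\to_p0$. In particular, the largest atom of $\mu_\Omega=E\mu_B$ tends to zero. Put
$$H(\mu)=\iint e^{-(x-y)^2/2}\,d\mu(x)\,d\mu(y),\qquad H_B=H(\mu_B)=\int|\varphi_B(u)|^2\,d\Phi(u).$$
Then $|H(\mu)-H(\nu)|\le4\|\mu-\nu\|$, and $H=(1+2v)^{-1/2}$ for a normal law with variance $v$. Since the atoms are small, we can rescale the statistic so that $H_\Omega=3^{-1/2}$. This defines $\sigma$. Let $a$ be a median of $\mu_\Omega$, and assume from now on that $a=0$ and $\sigma=1$.

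*The histogram variance is asymptotically nonrandom.* Put $\Gamma(B)=\sum_{i\in B}(H_{B\setminus i}-H_B)^2$. Averaging over subsets gives $\mu_{B\setminus i}\le\mu_B/(1-n/|B|)$, so $H_{B\setminus i}\le CH_B$. The Cauchy–Schwarz inequality and the bound $\sum|d_i|^2\le C$ from Lemma 3 now give $\Gamma(B)\le CH_B\le C$.

We claim that $\Gamma(B)\to0$ along every good sequence. If the variances of the approximating normal laws tend to infinity, then $H_B\to0$ and the claim follows. If they are bounded, then $\mu_B$ is tight after centering, and the claim follows from (7.3), Jensen's inequality and bounded convergence. Subsequences reduce the general case to these two.

Thus $E\Gamma(B)\to0$ for uniform $B$. By (7.2), applied to sets with one more element, $\operatorname{var}H_B\to0$.

Now apply Lemma 1 in $\Omega$ to the function $I\mapsto\varphi_I(u)$ on $n$-subsets. It gives
$$E|\varphi_B(u)|^2=\sum_{k\ge0}\lambda_kW_k(u),$$
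where $W_k\ge0$, $\sum W_k\le1$ and $W_0=|\varphi_\Omega|^2$. The $W_k$ do not depend on $|B|$, and $\lambda_k\to\theta(t)^k$. In particular,
$$H_\Omega\le EH_B\le H_\Omega+\lambda_1(1-H_\Omega).$$

Choose a subsequence along which $EH_B$ converges for $|B|=\lfloor n/t\rfloor$ and all rational $t\in(1/c,1)$. The limits lie in $(0,1)$. For these $t$, the variance of the normal law approximating $\mu_B$ therefore converges in probability to a constant $v_t\in(0,\infty)$. Hence, for every $u$,
$$\sum_kW_k(u)\,\theta(t)^k\to e^{-u^2v_t}. \tag{7.7}$$

*Continuation to $\theta=0$.* By (7.7) and Vitali's theorem, $\sum_kW_k(u)\theta^k$ converges locally uniformly in the unit disc to a power series $\Psi(u,\theta)$. Its coefficients are nonnegative, not all zero, and have sum at most one.

For $u\ne0$, the function $-u^{-2}\log\Psi(u,\theta)$ is real analytic in $\theta\in(0,1)$. By (7.7) it does not depend on $u$ on a dense subset of an interval, and hence on all of $(0,1)$. Call it $V(\theta)$. Letting $\theta\downarrow0$ gives
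$$|\varphi_\Omega(u)|^2\to\Psi(u,0)=e^{-u^2V(0+)} .$$
Integration against $\Phi$, together with $H_\Omega=3^{-1/2}$, shows that $V(0+)=1$. Also,
$$V=\lim_{u\to0}u^{-2}\big(1-\Psi(u,\cdot)\big),$$
and $1-\Psi(u,\cdot)\in\mathscr C$. Thus $V\in\mathscr C$.

The symmetrization of $\mu_\Omega$ converges to $N(0,2)$. Since zero is a median, $\mu_\Omega$ is tight. By Cramér's (1936) theorem, independent summands of a normal variable are normal. So every limit point of $\mu_\Omega$ is $N(0,1)$.

Finally, for any sequence with $n/|B|\to t\in(1/c,1)$,
$$EH_B\to\int\Psi(u,\theta(t))\,d\Phi(u)=\big(1+2V(\theta(t))\big)^{-1/2}.$$
Since $\operatorname{var}H_B\to0$, this proves (7.6). □

We need the following form of a theorem of Bourgain (2002); see also Khot and Naor (2006).

**(B)** *For each $\varepsilon>0$ and all sufficiently small $\delta>0$, there is $j=j(\varepsilon,\delta)$ with this property. Let $f$ be a $\{0,1\}$-valued function of finitely many independent fair bits. Suppose that $f$ changes with probability at most $\delta^{2/3}$ when each bit is flipped independently with probability $\delta$. Then $f$ agrees with probability at least $1-\varepsilon$ with a $\{0,1\}$-valued function of at most $j$ bits.*

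The device of varying the sampling probability until a monotone family depends on few coordinates goes back to Friedgut (1998) and Dinur and Safra (2005). Our family is only approximately monotone, which is why we use (B).

**LEMMA 5.** *Let $|\Omega|=LN$ for a fixed integer $L\ge2$. Put $s=1/(cL)$ and $\theta(t)=(t-s)/(1-s)$. Order $\Omega$ at random, let $S_m$ consist of the first $m$ elements, and put $S=S_N$. Let $\eta_n^0\to0$.*

*Along a subsequence, there are $\eta_n\ge\eta_n^0$ with $\eta_n\to0$, constants $a=a_n$ and $\sigma=\sigma_n>0$, and $V\in\mathscr C$ with $V(0)=1$, such that $g(A)=1\{D(A)\le\eta_n\}$ satisfies*
$$\big\|E[g(S)\mu_S]-Eg(S)\,N(a,\sigma^2)\big\|\to0, \tag{7.8}$$
$$\frac{g(S)}{N-n}\sum_{m=n+1}^N\big|v(\mu_{S_m})/\sigma^2-V(\theta(n/m))\big|\to_p0. \tag{7.9}$$

PROOF. Generate the order by independent uniform variables $U_i$. For dyadic $\pi\in(s,1/L)$, put $B_\pi=\{i:U_i<\pi\}$. With probability tending to one, $B_\pi\subset S$ and $|B_\pi|/n$ is bounded away from one. Set $D(A)=1$ if $|A|\le n$.

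Pass to a subsequence along which $D(S)$ and each $D(B_\pi)$ converge in law. Let $p$ and $p(\pi)$ be the masses of the limit laws at zero. Choose $\eta_n\ge\eta_n^0$ tending to zero so slowly that $Eg(S)\to p$ and $Eg(B_\pi)\to p(\pi)$ for all $\pi$. Then, for $B=S$ and for each $B=B_\pi$,
$$\lim_{\kappa\downarrow0}\limsup_n\Pr(\eta_n<D(B)\le\kappa)=0. \tag{7.10}$$
If $p=0$ there is nothing to prove, so let $p>0$.

*Approximate monotonicity.* Let $\pi'<\pi$. By Lemma 2(a), $g(B_\pi)D(B_{\pi'})\to_p0$. With (7.10), this gives $\Pr(g(B_\pi)=1,\ g(B_{\pi'})=0)\to0$. Hence
$$\Pr\big(g(B_\pi)\ne g(B_{\pi'})\big)\to p(\pi')-p(\pi). \tag{7.11}$$
In the same way, $\Pr(g(S)=1,\ g(B_\pi)=0)\to0$. In the other direction,
$$\Pr\big(g(S)=0,\ g(B_\pi)=1\big)\le\Pr(\eta_n<D(S)\le\kappa)+\Pr\big(|D(B_\pi)-D(S)|\ge\kappa-\eta_n\big).$$
Fix $\varepsilon>0$. By (7.10) and Lemma 2(b), there is $\gamma\in(0,1/L-s)$ such that
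$$\limsup_n\Pr\big(g(S)\ne g(B_\pi)\big)\le\varepsilon\qquad\text{for dyadic }\pi\in(1/L-\gamma,1/L). \tag{7.12}$$

*Few elements determine $g(S)$.* For large $k$, the interval in (7.12) contains consecutive multiples $\pi'<\pi$ of $2^{-k}$ with $p(\pi')-p(\pi)\le2^{1-k}/\gamma$. The set $B_\pi$ is determined by the first $k$ binary digits of the $U_i$. Flip each of these digits with probability $\delta=2^{-k}/k$, and call the resulting set $\tilde B_\pi$.

Elements belong to $B_\pi\cap\tilde B_\pi$ independently, with probability at least $\pi-k\delta=\pi'$. Thin this intersection to a set $B'$ with inclusion probability $\pi'$. Both $(B_\pi,B')$ and $(\tilde B_\pi,B')$ have the law of $(B_\pi,B_{\pi'})$. By (7.11),
$$\limsup_n\Pr\big(g(B_\pi)\ne g(\tilde B_\pi)\big)\le2^{2-k}/\gamma<\delta^{2/3}$$
if $k$ is large. By (B) and (7.12), there are sets $J\subset\Omega$ of bounded size such that $g(S)$ is within $2\varepsilon+o(1)$ in $L_1$ of a $\{0,1\}$-valued function of $(U_i)_{i\in J}$.

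Take the conditional expectation of this function given $S$. By symmetry under the permutations that fix $J$ pointwise, it has the form $h(S\cap J)$ with $0\le h\le1$. The $L_1$ bound is preserved.

By Lemmas 2(c) and 3, for every fixed $j$,
$$\max\big\{D(A\setminus R)+\|\mu_{A\setminus R}-\mu_A\|\big\}\to0, \tag{7.13}$$
where the maximum is over $|R|\le j$ and over all $A$ with $(1+1/j)n\le|A|\le N$ and $D(A)\le\sqrt{\eta_n}$. So (7.13) also holds for some sequence $j=j_n\to\infty$ with $j_n=o(n)$. Since $\varepsilon$ was arbitrary, we can choose $J$ and $h$ with
$$|J|\le j_n,\qquad E|g(S)-h(S\cap J)|\to0. \tag{7.14}$$

*Proof of (7.8).* Given $S\cap J$, the set $S\setminus J$ is uniform in $\Omega'=\Omega\setminus J$. By (7.14), $Eh(S\cap J)\to p>0$ and $E[h(S\cap J)(1-g(S))]\to0$. Hence some subset $R\subset J$ satisfies
$$\Pr\big(g(S)=1\mid S\cap J=R\big)\to1 .$$
By (7.13), $D\to_p0$ for uniform subsets of $\Omega'$ of size $N-|R|$. So Lemma 4 applies to $\Omega'$ and provides $a$, $\sigma$ and $V$. By (7.13) and (7.14), with errors measured in Kolmogorov norm,
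$$E[g(S)\mu_S]=E[h(S\cap J)\mu_{S\setminus J}]+o(1)=Eh(S\cap J)\,\mu_{\Omega'}+o(1).$$
This proves (7.8).

*Proof of (7.9).* Let $n/m\to t\in(1/c,1)$. Given its size, $S_m\setminus J$ is uniform in $\Omega'$, so it satisfies (7.6). By Lemma 2(a), $\Pr(g(S)=1,\ D(S_m)>\sqrt{\eta_n})\to0$. Now (7.13) gives
$$g(S)\,\big|v(\mu_{S_m})/\sigma^2-V(\theta(t))\big|\to_p0 .$$
Since the sequence $m$ is arbitrary, this convergence in probability is uniform for $n/m$ in compact subsets of $(1/c,1)$.

It remains to bound the summands in (7.9). Given $S$, the laws $\mu_{S_m}$ form a martingale as $m$ decreases from $N$. Let $O$ be the complement of $[a-K\sigma,a+K\sigma]$. By Doob's inequality and (7.8),
$$\Pr\Big(g(S)=1,\ \max_m\mu_{S_m}(O)\ge\tfrac14\Big)\le4E[g(S)\mu_S(O)]\le8\Phi(-K)+o(1).$$
Thus $g(S)\max_mv(\mu_{S_m})/\sigma^2=O_p(1)$, and (7.9) follows. □

**PROOF OF THEOREM 1.** We may assume $\varepsilon<1$. Write $\operatorname{av}$ for the average over $m=n+1,\dots,N$.

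*Extrapolation is continuous.* There is $\kappa>0$ such that, for large $n$ and all $V,W\in\mathscr C$ with $V(0)=1$,
$$\operatorname{av}|W(n/m)-V(n/m)|\le\kappa\quad\Longrightarrow\quad|W(0)-1|\le\varepsilon. \tag{7.15}$$
Otherwise there would be counterexamples with $n\to\infty$ and averages tending to zero. The values $W(0)$ would be bounded, since $W(t)\ge(1-t)W(0)$. Subsequential limits of $V$ and $W$ would agree on $(1/c,1)$ and differ at zero, which contradicts analyticity.

*Reduction to a finite population.* Let $\Omega$ index $LN$ i.i.d. observations from $P$, and let $\Pr_\Omega$ refer to ordered sampling without replacement from them. For any event determined by the $N$ sampled values and the seed, its $\Pr_\Omega$-probability is a $U$-statistic of order $N$. Its mean is the i.i.d. probability, and its variance is at most $1/L$ [Hoeffding (1948)].

The distribution functions of $(D,T)$ and $(D,\hat\sigma)$ are controlled uniformly by finitely many quadrants, with open or closed sides at marginal quantiles. The number of quadrants depends only on the desired accuracy. By Chebyshev's inequality there is therefore $L=L(c,\varepsilon)\ge2$ with the following property. For all $n$, $P$ and $T$, some fixed population $\Omega$ reproduces both distribution functions with uniform error at most $\varepsilon/4$. We also require that $s=1/(cL)$ satisfy $4s<\kappa$.

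*Conclusion.* Suppose that the theorem is false. Then there are $n_l\to\infty$ and pairs $(P_l,T_l)$ for which no choice of $a$, $\sigma$ and $\eta'\in[1/l,\varepsilon]$ gives both (4.1) and (4.2). Choose populations as above, and apply Lemma 5 with $\eta^0_{n_l}=1/l$. Put $\eta'=\eta_{n_l}$.

Given $S$, the statistic has law $\mu_S$. So (7.8) shows that the left side of (4.1) is at most $\varepsilon/2+o(1)$.

For $s\le t<1$ we have $\theta(t)\le t$ and $1-\theta(t)=(1-t)/(1-s)$. Since $(1-t^k)/(1-t)$ is nondecreasing in $t$,
$$V(t)\le V(\theta(t))\le V(t)/(1-s)\le V(t)+2s .$$
Moving all coefficients of $V$ with index larger than $n$ to the index $n$ changes $V(t)$ by at most $t^n$. The resulting curve, multiplied by $\sigma^2$, is a competitor in the definition of $\hat\sigma$. By (7.9), its average loss on $G$ is at most $(2s+o_p(1))\sigma^2$.

Put $W(t)=\sigma^{-2}\sum_k\hat b_k(1-t^k)$. Minimality and the triangle inequality give, on $G$,
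$$\operatorname{av}|W(n/m)-V(n/m)|\le4s+o_p(1).$$
By (7.15), $\Pr_\Omega(G,\ |\hat\sigma/\sigma-1|>\varepsilon)\to0$. So the left side of (4.2) is at most $3\varepsilon/4+o(1)$. Both inequalities hold for large $l$ in the subsequence, a contradiction. □

**PROOF OF COROLLARY 1.** Apply Theorem 1 with a small $\varepsilon'$. The first probability is at most
$$\Pr\big(G,\ |T-a|>z(1-\varepsilon')\sigma\big)+\varepsilon'\le2\Phi(-z(1-\varepsilon'))+3\varepsilon' .$$
For the second, independence and (4.1) show that the law of $T-T'$, restricted to $G\cap G'$, is within $2\varepsilon'$ of $\Pr(G)^2N(0,2\sigma^2)$ in Kolmogorov norm. The same bound follows with $6\varepsilon'$ in place of $3\varepsilon'$. □

**PROOF OF THEOREM 2.** (i) Fix $c_1\in(1,c)$ and $\varepsilon_1>0$. Let $\eta_1$ be the threshold of Theorem 1 for $(c_1,\varepsilon_1)$. Put $N_1=\lceil c_1n\rceil$, $D_1=D(\{1,\dots,N_1\})$ and $p_1=\Pr(D_1\le\eta_1)$. By (4.1),
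$$\rho(\mathscr L(T))\le1-p_1+\varepsilon_1. \tag{7.16}$$

Suppose that $p=\Pr(D\le\eta)>0$, and let $Q$ be the law of the sample given $D\le\eta$. It is exchangeable, and its relative entropy with respect to $P^N$ is $\log(1/p)$. By the chain rule and exchangeability, the relative entropy of the first $k$ coordinates is convex in $k$. For $k=N_1$ it is therefore at most $(N_1/N)\log(1/p)$.

Fix $\beta\in(0,1/2)$. By Lemma 2(a) and Markov's inequality, $Q(D_1>\eta_1)\le\beta$ if $\eta$ is small enough, depending only on $c$, $c_1$, $\eta_1$ and $\beta$. Restrict both laws to the event $\{D_1\le\eta_1\}$ and its complement. With $h$ the binary entropy function, this gives
$$(1-\beta)\log(1/p_1)-h(\beta)\le(N_1/N)\log(1/p).$$
By (7.16),
$$p\le\Big[e^{h(\beta)}\big(1-\rho(\mathscr L(T))+\varepsilon_1\big)^{1-\beta}\Big]^{N/N_1}.$$
Choosing $c_1$ close to one, and $\varepsilon_1$ and $\beta$ small, proves (i).

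(ii) Put $\lambda=-\log(1-\delta)$. Let $P_n$ give mass $\lambda/n$ to the point $n$ and be $N(0,1)$ otherwise. The distribution function of $\sqrt n\,T$ converges pointwise to $(1-\delta)\Phi$. Comparison with $N(0,1)$ gives $\limsup\rho(\mathscr L(T))\le\delta$.

Any sequence of normal distribution functions has a subsequence that converges, at continuity points, either to a proper distribution function or to a constant. In the first case the limiting distance is at least $\delta$. In the second it is at least $(1-\delta)/2\ge\delta$. Hence $\rho(\mathscr L(T))\to\delta$.

With probability tending to $e^{-\lambda c}=(1-\delta)^c$, all $N$ observations come from the normal component. Given this event, the check passes with probability tending to one. □

**PROOF OF THEOREM 3.** Assume (N), standardize $T$, and let $n/m\to t\in(1/c,1)$. Given the data, $T(I_1),T(I_2),\dots$ are i.i.d. with law $\mu_{\{1,\dots,m\}}$. Along subsequences they converge to an exchangeable standard Gaussian sequence with some correlation $\varrho$. The histograms then converge in law to its directing measure, which is normal with variance $1-\varrho$ [Aldous (1985), Section 7].

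Hoeffding's variance bound for the $U$-statistic $\varphi_{\{1,\dots,m\}}(1)$ gives
$$e^{-(1-\varrho)}\le e^{-1}+t(1-e^{-1})<1 .$$
So $\varrho<1$, and $E\rho(\mu_{\{1,\dots,m\}})\to0$. Averaging over $m$ gives $ED\to0$. Theorem 1 and convergence of types then give $\hat\sigma/\sigma_n\to_p1$.

Conversely, let $D\to_p0$. The proof of Lemma 4 applies to i.i.d. sampling, with $s=0$ and with $\mathscr L(T)$ in place of $\mu_\Omega$. Inequality (7.2) becomes the original Efron–Stein inequality, and (7.1) becomes Hoeffding's formula with $\lambda_k=\binom nk/\binom mk$.

So the standardized statistic is asymptotically $N(0,1)$. Along subsequences, its histogram is within $o_p(1)$ of $N(\xi,V(t))$ for some random $\xi$. Taking expectations of characteristic functions shows that $\xi\Rightarrow N(0,1-V(t))$. Conditionally independent draws from the histogram are therefore jointly asymptotically normal. □

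**PROOF OF PROPOSITION 1.** The proof of Proposition 1 in Härdle and Mammen (1993) shows that
$$T=a_n+\sum_{i\ne j}W_{ij}+o_p(1),$$
where $a_n$ is nonrandom and the sum has variance bounded away from zero and infinity. The kernel is symmetric, $E(W_{ij}\mid Z_i)=0$, and
$$|W_{ij}|\le Cn^{-1}h^{-1/2}\,1\{|X_i-X_j|\le Ch\}\,|e_ie_j| .$$
Here $h\asymp n^{-1/5}$, the design density is bounded, and the errors $e_i$ have bounded conditional variances and bounded fourth moments.

Given $I_1,\dots,I_r$, the expansion holds for each $T(I_l)$. A linear combination of the quadratic terms has the form $\sum_{i\ne j}c_{ij}W_{ij}$ with bounded coefficients. Moreover,
$$n^2EW_{12}^4=O\big((nh)^{-2}\big),\qquad n^3EW_{12}^2W_{13}^2=O(n^{-1}),\qquad n^4E|W_{12}W_{23}W_{34}W_{41}|=O(h).$$
By de Jong (1987), Proposition 3.2, a degenerate quadratic form is asymptotically normal if the three corresponding sums are negligible relative to its squared variance. This applies whenever the variance of the combination has a positive limit. If the variance tends to zero, the limit is degenerate. For $k\ne l$, the correlations are $(|I_k\cap I_l|/n)^2+o(1)\to_pt^2$. Hence (N) holds. □

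**PROOF OF PROPOSITION 2.** Let $x$ and $e$ be the vectors of the $X_i$ and $e_i$, and let $\mathbf W$ have rows $W_i^T$, for $i\le m$. Let $M_l$ project onto the vectors that are supported on $I_l$ and orthogonal to the columns of $\mathbf W$. Then $\operatorname{tr}M_l\ge n-p$, and
$$T(I_l)-\beta=\frac{x^TM_le}{x^TM_lx}.$$
Given $x$, $\mathbf W$ and the $I_l$, these variables are jointly normal. Their covariances are determined by the forms
$$x^TM_kM_lx=\operatorname{tr}(M_kM_l)+O_p(\sqrt n).$$

Replacing one row of $\mathbf W$, or one element of $I_l$, changes $M_l$ by a difference of two projections of rank at most one. By the Efron–Stein inequality and (7.2), the traces have variance $O(n)$. So the conditional covariance matrix of $\big(\sqrt n\,(T(I_l)-\beta)\big)_{l\le r}$ is nonrandom up to $o_p(1)$, and its diagonal is bounded away from zero and infinity. This gives (N). □
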